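# Branching Look-Ahead Methods and Optimal Rates for Computing Stationary Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized look-ahead estimator of a stationary density is $\sqrt n$-consistent in $L_2$ under $V$-uniform ergodicity and a second moment condition. We determine how far these assumptions can be weakened. Under a geometric or polynomial drift condition, a growth bound on the conditional density and a moment bound on large jumps, we find the best rate that any algorithm can guarantee from $n$ simulated transitions. It is attained by a look-ahead estimator whose path branches according to a known Lyapunov function. When relative jumps satisfy a second moment bound, this estimator is asymptotically normal at rate $\sqrt n$ under geometric drift and a first moment condition. For conditional densities bounded in $L_2$, it lowers the critical drift exponent from $1/2$ to $1/3$. Algorithms that do not branch, or are not given the Lyapunov function, cannot improve the worst-case exponent of the ordinary estimator.

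## 1 Introduction

Many densities in economics and operations research have the form $\psi=\int q(\cdot\,|\,x)\,\phi(dx)$, where $q$ is a known conditional density and $\phi$ is the stationary distribution of a Markov process that can be simulated. The look-ahead method of Henderson and Glynn (2001) computes such a density by averaging $q(\cdot\,|\,X_t)$ along a simulated path. (See also Stachurski and Martin, 2008.)

Braun, Li and Stachurski (2011) develop the method for general $q$. They obtain a $\sqrt n$ central limit theorem in $L_2$ when the process is $V$-uniformly ergodic and $\|q(\cdot\,|\,x)\|_2^2\le V(x)$. With heavier tails or slower mixing, the average along a path can converge more slowly. We ask whether this loss belongs to the problem or only to the estimator.

The answer involves three exponents. Suppose that a Lyapunov function $V$ drifts downward at speed $V^\eta$, that $\|q(\cdot\,|\,x)\|_2$ grows no faster than $V(x)^a$, and that large relative jumps of $V$ obey a $p$-th moment bound. Here $0<\eta\le1$, $0\le a\le\eta$ and $p\ge1$; the precise conditions are in section 3. Put

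$$
\rho_0:=\min\Big\{\frac12,\ \eta-a\Big\},\qquad
\rho:=\min\Big\{\frac12,\ \frac{\eta-a}{1-\eta},\ 1-\frac{1-\eta+a}{p}\Big\}, \tag{1}
$$

where the middle term of $\rho$ is omitted when $\eta=1$. We show that

1. a branching look-ahead estimator, built from $V$, has error $O_P(n^{-\rho})$ after $n$ simulated transitions, and is asymptotically normal when $\rho=1/2$;
2. no algorithm can guarantee a better rate, even if it chooses every transition adaptively; and
3. the ordinary estimator has error $O_P(n^{-\rho_0})$, and no algorithm can guarantee a larger exponent than $\rho_0$ unless it both branches and has access to $V$.

The setting of Braun, Li and Stachurski corresponds to $\eta=p=1$ and $a=1/2$. Their moment exponent is therefore the best possible for every algorithm if nothing else is assumed. If also $\mathbf E[V(X_1)^2\,|\,X_0=x]=O(V(x)^2)$, as in their GARCH example, the first moment condition $\|q(\cdot\,|\,x)\|_2\le V(x)$ is enough.

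The branching mechanism is not new. It is a version of RESTART (Villén-Altamirano and Villén-Altamirano, 1991) and direct probability redistribution (Haraszti and Townsend, 1999). Dean and Dupuis (2011) tune these methods for rare events by means of subsolutions, which play a role similar to that of our Lyapunov function.

The closest work on stationary averages is Webber, Aristoff and Simpson (2020). They find the optimal variance of weighted ensemble splitting for geometrically ergodic chains, in a setting where the time average already has finite asymptotic variance. More recently, Gupta and Juneja (2026) use splitting to estimate terminal laws of diffusions, and Azaïs, Henry and Péchoux (2026) study the variance reduction from look-ahead. Limit theory for time averages under polynomial drift is developed by Jarner and Roberts (2002) and Douc, Guillin and Moulines (2008). To our knowledge, the exponent $\rho$ and the lower bounds for adaptive algorithms are new.

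## 2 Definitions

Let $(\mathbb X,\mathcal X)$ be a measurable space and $(\mathbb Y,\mathcal Y,\mu)$ a $\sigma$-finite measure space, with both $\sigma$-algebras countably generated. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L_2(\mu)$. The function $q(y\,|\,x)$ is jointly measurable and is a $\mu$-density in $y$ for each $x$.

For a stochastic kernel $P$ on $\mathbb X$, write $Pf(x):=\int f(x')P(x,dx')$. We consider only *ergodic* kernels: $P$ has a stationary distribution $\phi$, and $P^t(x,\cdot)\to\phi$ in total variation for every $x$. The target density is

$$
\psi(y):=\int q(y\,|\,x)\,\phi(dx).
$$

An *algorithm with budget $n$* knows $q$ and a starting state $x_0$, and learns about $P$ through $n$ *calls*. In each call it selects a state $x$ and receives a fresh draw from $P(x,\cdot)$. The selected states and the final estimate may be arbitrary measurable functions of earlier responses and auxiliary random numbers. The algorithm cannot evaluate $P$ or control the simulator's shocks.

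An algorithm is *non-branching* if every call is made at $x_0$ or at an earlier response that has not yet been used. The main example is the generalized look-ahead estimator (GLAE)

$$
\psi_n(y):=\frac1n\sum_{t=0}^{n-1}q(y\,|\,X_t),
$$

where $(X_t)$ is $P$-Markov and $X_0=x_0$.

## 3 Methodology

Fix exponents $\eta\in(0,1]$, $a\in[0,\eta]$ and $p\ge1$, and constants $K,v\ge1$ and $m\in\mathbb N$. Let $V:\mathbb X\to[1,\infty)$ be measurable, let $C:=\{V\le v\}$, and suppose that $x_0\in C$. We use the following conditions.

**(A1) Drift.** We have $PV\le V-K^{-1}V^\eta$ off $C$ and $PV\le K$ on $C$. For some probability measure $\nu$ on $C$, we have $P^m(x,\cdot)\ge K^{-1}\nu$ for all $x\in C$.

**(A2) Growth.** $\|q(\cdot\,|\,x)\|\le KV(x)^a$ for all $x$.

**(A3) Jumps.** For all $x$,

$$
\int_{\{V(x')>KV(x)\}}\Big(\frac{V(x')}{V(x)}\Big)^pP(x,dx')\le KV(x)^{\eta-1}.
$$

For $\eta<1$, (A1) is the polynomial drift condition of Jarner and Roberts (2002). For $\eta=1$ it is geometric drift. Every $V$-uniformly ergodic kernel satisfies it with $\eta=1$, after $V$ is replaced by a function within constant multiples of $V$ (Meyn and Tweedie, 2009, theorems 16.0.1 and 5.5.7 and lemma 15.2.8).

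Condition (A3) holds for every $p$ if $V$ cannot grow by more than a factor $K$ in one step. When $\eta=1$ it amounts to $PV^p=O(V^p)$. In particular, it follows from (A1) when $\eta=p=1$.

To define the estimator, let

$$
R(x):=\big\lceil (V(x)/v)^\eta\big\rceil .
$$

Thus $R=1$ on $C$, and $R$ is within constant multiples of $V^\eta$. A *particle* is a pair $(x,u)$ consisting of a state $x$ and a *mark* $u\in\{1,\dots,R(x)\}$. We keep a stack of particles, which initially contains only $(x_0,1)$. For $i=1,\dots,n$:

1. Remove the top particle $(x,u)$, record $\xi_i:=x$, and draw $x'\sim P(x,\cdot)$.
2. If $u\le R(x')$, put the *survivor* $(x',u)$ on the stack.
3. For each integer $u'$ with $R(x)<u'\le R(x')$, independently with probability $1/R(x)$, put the *clone* $(x',u')$ on the stack.

The particle with mark 1 never dies and follows an ordinary $P$-Markov path. Any other particle dies as soon as $R$ falls below its mark. The *branching look-ahead estimator* is

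$$
\hat\psi_n(y):=\frac{\sum_{i=1}^n q(y\,|\,\xi_i)/R(\xi_i)}{\sum_{i=1}^n 1/R(\xi_i)} . \tag{2}
$$

It is a density and uses $n$ calls. It requires $V$, $v$ and $\eta$, but not $a$, $p$, $K$, $m$ or $\nu$. Replacing $R$ by the constant 1 gives the GLAE.

### 3.1 Examples

Our first example is the GARCH(1,1) model considered by Braun, Li and Stachurski. Squared volatility obeys

$$
X_{t+1}=\alpha_0+A_tX_t,\qquad A_t:=\beta+\alpha_1W_t^2, \tag{3}
$$

where $(W_t)$ is IID standard normal, the parameters are positive and $\alpha_1+\beta<1$. The state space is $[\underline x,\infty)$ with $\underline x:=\alpha_0/(1-\beta)$. Given $X_t=x$, the return is $N(0,x)$, and $\psi$ is its stationary density.

To measure accuracy in the tails, take $\mu(dy)=(1+|y|)^{-1-4\gamma}dy$ with $\gamma>0$. In terms of Lebesgue densities, the squared norm becomes

$$
\int g(y)^2(1+|y|)^{1+4\gamma}\,dy, \tag{4}
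$$

and $\|q(\cdot\,|\,x)\|$ is of order $x^\gamma$.

Our second example is the Metropolis chain on $\{1,2,\dots\}$ with proposals $x\pm1$ and target $\phi(x)\propto x^{-1-\kappa}$, where $\kappa>0$. For $V(x)=x^s$, a Taylor expansion gives

$$
PV(x)-V(x)=\tfrac s2\big(s-2-\kappa+o(1)\big)x^{s-2}\qquad(x\to\infty).
$$

If $2<s<2+\kappa$, then (A1) holds with $\eta=1-2/s$, and (A3) holds for every $p$.

## 4 Results

Recall the exponents $\rho$ and $\rho_0$ from (1).

**Theorem 4.1.** *Assume (A1)–(A3). There is a constant $c$, depending only on $\eta,a,p,K,m,v$, such that*

$$
\mathbf P\{\|\hat\psi_n-\psi\|>t\,n^{-\rho}\}\le c\,t^{-1/2}\qquad(n\in\mathbb N,\ t>0). \tag{5}
$$

*If $\rho=1/2$, then $\sqrt n(\hat\psi_n-\psi)$ converges in distribution to a centered Gaussian in $L_2(\mu)$.*

*Under (A1) and (A2) alone, the GLAE satisfies (5) with $\rho_0$ in place of $\rho$.*

The last assertion is of a familiar kind and is included for comparison.

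All of our lower bounds use one conditional density. Let $\mathbb X=\mathbb Z$ and $x_0=0$, let $\mu$ be Lebesgue measure on $\mathbb R$, and write $x^+:=\max\{x,0\}$. Set

$$
q(\cdot\,|\,x):=\text{the uniform density on }[x^+,\,x^++4^{-ax^+}),\qquad V_*(x):=2^{x^+}. \tag{6}
$$

Then $\|q(\cdot\,|\,x)\|=V_*(x)^a$.

**Theorem 4.2.** *Take the model (6) with $V=V_*$, $K=8$ and $m=v=1$. There is a $c>0$, depending only on $\eta,a,p$, with the following property. For every $n$ and every algorithm with budget $n$ and output $\tilde\psi$, some ergodic $P$ satisfying (A1)–(A3) has*

$$
\mathbf P\{\|\tilde\psi-\psi\|\ge c\,n^{-\rho}\}\ge1/4. \tag{7}
$$

The algorithm in theorem 4.2 may know $V$ and all constants. The next result identifies what is needed to improve on the GLAE.

**Theorem 4.3.** *Take $q$ as in (6) and $m=v=1$. Let $\rho'=\rho_0$ if $\eta<1$, and let $\rho'>\rho_0$ be arbitrary if $\eta=1$. There are $K$ and $c>0$ such that, for every $n$, inequality (7) holds with $\rho'$ in place of $\rho$*

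1. *for every non-branching algorithm with budget $n$, at some ergodic $P$ satisfying (A1)–(A3) with $V=V_*$; and*
2. *for every algorithm with budget $n$ that is not given $V$, at some ergodic $P$ satisfying (A1)–(A3) for some $V$ with $V(x_0)=1$.*

*In both cases, $V$ at most doubles at each step.*

The table shows, in three cases, exactly when the $\sqrt n$ rate is guaranteed for all values of the constants.

| Setting | GLAE | Best algorithm |
|---|---|---|
| Geometric drift, no further jump restriction ($\eta=p=1$) | $a\le1/2$ | $a\le1/2$ |
| Geometric drift, $PV^2=O(V^2)$ ($\eta=1$, $p=2$) | $a\le1/2$ | $a\le1$ |
| $q$ bounded in $L_2$ ($a=0$), with $p=2$ | $\eta\ge1/2$ | $\eta\ge1/3$ |

More generally, $\rho>\rho_0$ whenever $p>1$ and $0<\eta-a<1/2$.

## 5 Discussion

Each term of $\rho$ reflects a different obstacle. The first is ordinary sampling error. The second comes from states that are left so slowly that $n$ calls cannot measure their exit rates. The third comes from single jumps too rare to be observed.

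A single path faces a further obstacle: it may never reach important states that lie at the end of a long sequence of moderate steps. Branching removes this obstacle, provided that the algorithm can tell which particles are making progress. The Lyapunov function supplies that information.

The gain is not confined to worst cases. In the GARCH model (3), let $\kappa>1$ be the positive solution of $\mathbf EA_t^\kappa=1$. The branching estimator attains the $\sqrt n$ rate in every norm (4) for which the target has finite norm.

**Corollary 5.1.** *In the model (3) with the norm (4),*

1. *$\|\psi\|<\infty$ if and only if $\gamma<\kappa$;*
2. *if $\gamma<\kappa$, and we take $V(x)=(x/\underline x)^\gamma$, $\eta=1$ and $v$ sufficiently large, then $\sqrt n(\hat\psi_n-\psi)$ has a centered Gaussian limit; and*
3. *if $\kappa/2<\gamma<\kappa$, then $\liminf_n\mathbf P\{\|\psi_n-\psi\|\ge n^{\gamma/\kappa-1}\}>0$, so the GLAE is not $\sqrt n$-consistent.*

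In the Metropolis example, suppose that $q$ is bounded in $L_2$. Taking $s=3$ gives $\eta=1/3$, so theorem 4.1 yields a $\sqrt n$ central limit theorem whenever $\kappa>1$. The corresponding condition for the GLAE, $\eta\ge1/2$, requires $\kappa>2$. The requirement of a finite variance for $\phi$ is thus reduced to a finite mean.

## 6 Technical Appendix

Below, $c$ denotes a positive constant that may change from line to line. It depends only on the exponents and constants in the result being proved. Write

$$
\delta:=\eta-a,\qquad w:=1-\delta .
$$

### 6.1 Proof of theorem 4.1

If $\delta>1/2$, increasing $a$ to $\eta-1/2$ preserves (A2) and leaves $\rho=\rho_0=1/2$. We may therefore assume that $w\in[1/2,1]$.

Let $\tau:=\min\{t\ge1:X_t\in C\}$ and $\hat P(x,dx'):=\mathbb 1\{x'\notin C\}P(x,dx')$. For measurable $F\ge0$, put

$$
UF(x):=\sum_{t\ge0}\hat P^tF(x)=\mathbf E_x\sum_{t<\tau}F(X_t).
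$$

**Lemma 6.1.** *Under (A1), $U(V^\eta)\le cV$ and $U(V^a)\le cV^w$.*

*Proof.* Off $C$, concavity gives

$$
PV^w\le(V-K^{-1}V^\eta)^w\le V^w-(w/K)V^a .
$$

Iterating up to time $\tau$ yields $U(V^a)\le(K/w)V^w$ off $C$. On $C$ we then have $U(V^a)=V^a+\hat PU(V^a)\le v+K^2/w$. The first claim is the case $a=\eta$. $\square$

Let $\mathcal T(x,u)$ be the full family tree of a particle $(x,u)$, from which we delete every non-root particle located in $C$, together with its descendants. For $F\ge0$, its *value* is

$$
\Xi:=\sum_{i\in\mathcal T(x,u)}F(x_i)/R(x_i),
$$

where $x_i$ is the state of particle $i$. Write $g(x,u):=\mathbf E\,\Xi$. The next two lemmas hold both for our $R$ and for $R\equiv1$.

**Lemma 6.2.** *For every $x$, $\sum_{u\le R(x)}g(x,u)=UF(x)$.*

*Proof.* Given that $(x,u)$ draws $x'$, it has a child with mark $u'\le R(x')$ with probability

$$
\Lambda_{x,x'}(u,u'):=\mathbb 1\{u'=u\}+R(x)^{-1}\mathbb 1\{u'>R(x)\}.
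$$

For each such $u'$,

$$
\sum_{u\le R(x)}\Lambda_{x,x'}(u,u')=1. \tag{8}
$$

Start with one particle of each mark at $x$. By (8) and induction, the expected number of particles of generation $t$ in $dx'$ with any given mark $u'\le R(x')$ is $\hat P^t(x,dx')$. Multiply by $F(x')/R(x')$, integrate, and sum over marks and generations. $\square$

Taking $F=R$ in lemma 6.2 and using lemma 6.1, we obtain

$$
\sup_{x\in C}\mathbf E\,|\mathcal T(x,1)|\le c. \tag{9}
$$

In particular, these trees are finite almost surely.

The main step is a bound on higher moments. It uses the standard device of conditioning on one line of descent and applying Jensen's inequality (see Hardy and Harris, 2009).

**Lemma 6.3.** *Let $x\in C$ and $r\in(1,2]$, and suppose that $UF$ is finite. The value of $\mathcal T(x,1)$ satisfies*

$$
\mathbf E\,\Xi^r\le r\,\mathbf E_x\sum_{t<\tau}F(X_t)H_t^{r-1},
$$

*where, with $R_s:=R(X_s)$ and $L_s:=\min_{s\le k\le t}R_k$,*

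$$
H_t:=\frac{UF(X_t)}{R_t}+\sum_{s<t}UF(X_{s+1})\Big(\frac1{L_s}-\frac1{L_{s+1}}\Big). \tag{10}
$$

*Proof.* Number the particles in the order in which they leave the stack. Let $f_i:=F(x_i)/R(x_i)$ and $B_i:=\sum_{j\ge i}f_j$. By convexity,

$$
\Xi^r=\sum_i(B_i^r-B_{i+1}^r)\le r\sum_if_iB_i^{r-1}. \tag{11}
$$

The sum $B_i$ covers the subtree of $i$ and the subtrees of particles still waiting on the stack. Each waiting particle is a sibling of $i$ or of an ancestor of $i$. A survivor is processed after all of its siblings. Hence waiting siblings arise only at steps where the line of descent of $i$ passes to a clone.

Siblings have distinct marks, so a particle of generation $t$ is identified by the marks $u_0=1,u_1,\dots,u_t$ along its line of descent. The probability that it exists and that the states along this line lie in $dX_1,\dots,dX_t$ is

$$
\prod_{s<t}\hat P(X_s,dX_{s+1})\,\Lambda_{X_s,X_{s+1}}(u_s,u_{s+1}).
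$$

Given this event, the other cloning decisions and the subtrees off the line keep their original laws. The conditional mean of $B_i$ is therefore at most

$$
h:=g(X_t,u_t)+\sum_{s<t}\mathbb 1\{u_{s+1}>R_s\}\Big[g(X_{s+1},u_s)+\frac1{R_s}\sum_{R_s<u'\le R_{s+1}}g(X_{s+1},u')\Big].
$$

Now fix the states. By (8), the weights $R_t^{-1}\prod_{s<t}\Lambda_{X_s,X_{s+1}}(u_s,u_{s+1})$ form a probability distribution on mark sequences. Read backwards, it has the following description. The mark $u_t$ is uniform on $\{1,\dots,R_t\}$. If $u_{s+1}\le R_s$, then $u_s=u_{s+1}$. Otherwise $u_s$ is uniform on $\{1,\dots,R_s\}$.

By backward induction, $u_s$ is uniform on $\{1,\dots,L_s\}$. Thus $u_{s+1}>R_s$ has probability $(1-R_s/L_{s+1})^+$. Given that event, the bracket in $h$ has mean $UF(X_{s+1})/R_s$, by lemma 6.2. Since

$$
R_s^{-1}(1-R_s/L_{s+1})^+=1/L_s-1/L_{s+1},
$$

the mean of $h$ is $H_t$.

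Take expectations in (11). Apply Jensen's inequality to the concave function $z\mapsto z^{r-1}$, first given states and marks, and then over marks. The factor $R_t^{-1}$ in the mark distribution is supplied by $f_i$. Summing over $t$ gives the claim. $\square$

**Lemma 6.4.** *Assume (A1) and (A3). Let $F=V^a$ and $r=1/(1-\rho)$. Then $\mathbf E\,\Xi^r\le c$ for every root in $C$. For $R\equiv1$, the same holds with $r=1/(1-\rho_0)$, without (A3).*

*Proof.* If $r=1$, use lemmas 6.1 and 6.2. So let $r>1$.

For $R\equiv1$ we have $r=1/w$ and $H_t=UF(X_t)$. Hence $F(X_t)H_t^{r-1}\le cV(X_t)^\eta$, and lemmas 6.1 and 6.3 give the result.

For the branching estimator, the definition of $\rho$ implies

$$
r\le2,\qquad wr\le p,\qquad (w-\eta)r\le1-\eta. \tag{12}
$$

Put $b:=\delta/(r-1)$. The last inequality in (12) is equivalent to $w\le\eta+b$. The first term of (10) is therefore at most $cV(X_t)^b$.

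If $\eta<1$, call step $s$ *large* when $V(X_{s+1})>KV(X_s)$. If $\eta=1$, call every step large. In either case, (A3) and $wr\le p$ give

$$
\mathbf E\big[V(X_{s+1})^{wr}\,\mathbb 1\{s\text{ large}\}\,\big|\,X_s\big]\le cV(X_s)^{wr+\eta-1}. \tag{13}
$$

Steps that are not large occur only when $\eta<1$. In that case $r>1$ forces $\delta>0$, so $b>0$. The term of such a step in (10) vanishes unless $R_s=L_s<L_{s+1}$. When it does not vanish,

$$
UF(X_{s+1})\le cV(X_s)^{w}\le cL_s^{1+b/\eta},
$$

so the term is at most $c\int_{L_s}^{L_{s+1}}z^{b/\eta-1}dz$. As $L_s$ is nondecreasing in $s$, these terms sum to at most $cR_t^{b/\eta}\le cV(X_t)^b$.

Subadditivity of $z\mapsto z^{r-1}$ now yields

$$
H_t^{r-1}\le cV(X_t)^\delta+\sum_{s<t,\ s\text{ large}}\big(UF(X_{s+1})/R_s\big)^{r-1}.
$$

Insert this in lemma 6.3. The first term contributes at most $cU(V^\eta)(x)$. For the second, sum over $t>s$ and use the Markov property at time $s+1$. By lemma 6.1 and (13), its contribution is at most

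$$
r\,\mathbf E_x\sum_{s<\tau}\mathbb 1\{s\text{ large}\}\,UF(X_{s+1})^rR_s^{1-r}
\le c\,\mathbf E_x\sum_{s<\tau}V(X_s)^{(w-\eta)r+2\eta-1}.
$$

The last exponent is at most $\eta$ by (12). Both contributions are thus bounded on $C$, by lemma 6.1. $\square$

*Proof of (5).* Take $r$ from lemma 6.4. The argument covers both estimators.

Let $Y_0=x_0,Y_1,\dots$ be the successive positions in $C$ of the particle with mark 1, and let $Q$ be their transition kernel. This particle is always at the bottom of the stack, and no other particle is ever located in $C$. The run therefore splits into consecutive *blocks*, the $k$-th being a copy of $\mathcal T(Y_{k-1},1)$. Given the past, the joint law of block $k$ and $Y_k$ depends only on $Y_{k-1}$.

Let $N_k$ be the size of block $k$, let $\Xi_k$ be its value for $F=V^a$, and set

$$
Z_k:=\sum_{i\in\text{block }k}\frac{q(\cdot\,|\,x_i)-\psi}{R(x_i)}.
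$$

Kac's formula states that $\phi(F)=\int_CUF\,d\phi$ for $F\ge0$, and that $\phi_C:=\phi(\cdot\,|\,C)$ is stationary for $Q$ (Meyn and Tweedie, 2009, section 10.4). It gives $\phi(V^\eta)\le c$. By (A2), it follows that $\|\psi\|\le c$ and $\|Z_k\|\le c\,\Xi_k$. By lemma 6.2 and Kac's formula, the function $z(y):=\mathbf E[Z_1\,|\,Y_0=y]$ is bounded and satisfies $\int z\,d\phi_C=0$.

A visit to $C$ at time $m$ is one of the first $m$ returns. Hence $\bar Q:=m^{-1}\sum_{k=1}^mQ^k$ satisfies $\bar Q(y,\cdot)\ge\nu/(Km)$, and $\sup_y\|\bar Q^jz(y)\|\le c(1-1/(Km))^j$. The function

$$
G:=\frac1m\sum_{k=1}^m\sum_{l=0}^{k-1}Q^l\sum_{j\ge0}\bar Q^jz
$$

is therefore bounded by $c$ and solves $G-QG=z$. Consequently

$$
D_k:=Z_k+G(Y_k)-G(Y_{k-1})
$$

are martingale differences with $\mathbf E\|D_k\|^r\le c$. Write $S_k:=D_1+\dots+D_k$.

For $1\le r\le2$, every Hilbert space satisfies

$$
\|f+d\|^r\le\|f\|^r+r\|f\|^{r-2}\langle f,d\rangle+c\|d\|^r,
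$$

with the middle term read as zero at $f=0$. Thus $\mathbf E\|S_n\|^r\le cn$. Doob's inequality and a union bound give, for $t\ge1$,

$$
\mathbf P\Big\{\max_{k\le n}\|S_k\|+\max_{k\le n}\Xi_k>tn^{1/r}\Big\}\le c/t. \tag{14}
$$

Let $k_n\le n$ be the number of blocks begun in the first $n$ calls. Then

$$
\Big\|\sum_{i=1}^n\frac{q(\cdot\,|\,\xi_i)-\psi}{R(\xi_i)}-S_{k_n}\Big\|\le c+c\max_{k\le n}\Xi_k. \tag{15}
$$

Every root has weight one, so the denominator of (2) is at least $k_n$. By (9),

$$
\mathbf P\{k_n\le n/t\}\le\mathbf P\{N_1+\dots+N_{\lfloor n/t\rfloor}\ge n\}\le c/t .
$$

Together with (14) and (15), this shows that the error exceeds $ct^2n^{1/r-1}$ with probability at most $c/t$. This is (5). $\square$

*Proof of asymptotic normality.* Now $r=2$. Write $\bar{\mathbf E}$ for expectation when $Y_0\sim\phi_C$.

We first note a law of large numbers. Let $T_k$ be a fixed real function of block $k$ and $Y_k$, with $\sup_{y\in C}\mathbf E[|T_1|\,|\,Y_0=y]<\infty$. Then

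$$
k^{-1}(T_1+\dots+T_k)\to\bar{\mathbf E}T_1\quad\text{in mean}. \tag{16}
$$

For bounded $T_1$, this follows from the martingale decomposition used above. In general, truncate at a level $M$. The conditional mean of $|T_1|\mathbb 1\{|T_1|>M\}$ is a bounded function of $Y_0$. The bounded case therefore shows that the mean truncation error is asymptotically at most $\bar{\mathbf E}|T_1|\mathbb 1\{|T_1|>M\}$, which vanishes as $M\to\infty$.

Applied to block sizes and total block weights, (16) shows that $k_n/n$ and $n^{-1}\sum_{i\le n}1/R(\xi_i)$ converge in probability to positive constants. Applied to $\Xi_k^2\mathbb 1\{\Xi_k>M\}$ and $\|D_k\|^2\mathbb 1\{\|D_k\|>M\}$, it gives $\max_{k\le n}\Xi_k=o_P(\sqrt n)$ and the Lindeberg condition for $(D_k)$. It also gives convergence of $k^{-1}\sum_{j\le k}\langle D_j,f\rangle^2$ for each $f\in L_2(\mu)$.

By the martingale functional central limit theorem (Ethier and Kurtz, 1986, theorem 7.1.4), $n^{-1/2}\langle S_{\lfloor n\cdot\rfloor},f\rangle$ converges to a multiple of Brownian motion. Hence $n^{-1/2}\langle S_{k_n},f\rangle$ has a centered normal limit.

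Finally, let $\Pi_j$ project onto the orthogonal complement of the first $j$ vectors of an orthonormal basis. Doob's inequality and (16) give

$$
\limsup_n\ n^{-1}\mathbf E\max_{k\le n}\|\Pi_jS_k\|^2\le4\,\bar{\mathbf E}\|\Pi_jD_1\|^2\to0\qquad(j\to\infty).
$$

Thus $n^{-1/2}S_{k_n}$ is tight and converges to a centered Gaussian. The result follows from (15) and Slutsky's theorem. $\square$

### 6.2 Proof of theorem 4.2

We use Le Cam's two-point argument. Suppose that the runs of an algorithm under $P$ and $P'$ can be coupled to agree with probability at least $1/2$. Then, under one of the two kernels, the error is at least $\|\psi-\psi'\|/2$ with probability at least $1/4$. Such a coupling exists if $P(x,\cdot)$ and $P'(x,\cdot)$ are within total variation distance $1/(2n)$ for every $x$.

Distinct densities in (6) have disjoint supports, so

$$
\|\psi-\psi'\|\ge2^{aJ}|\phi(J)-\phi'(J)|\qquad(J\ge1). \tag{17}
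$$

We give one pair of kernels for each term of $\rho$. Here $C=\{x\le0\}$. Any transition probability not specified is assigned to the move to $0$. Every kernel below is ergodic and has $P(x,\{0\})\ge1/2$ and $PV(x)\le2$ on $C$. A positive state that moves directly to $0$ satisfies the drift inequality.

*Sampling error.* From $C$, move to $1$ with probability $1/2$ under $P$ and with probability $1/2-1/(4\sqrt n)$ under $P'$. Each call contributes at most $1/(4n)$ to the relative entropy of the run under $P'$ with respect to the run under $P$. By Pinsker's inequality, the runs are within total variation distance $1/2$. Since $|\phi(1)-\phi'(1)|\ge cn^{-1/2}$, we obtain the lower bound $cn^{-1/2}$.

*Rare jumps.* Let $J\ge1$ be minimal with $2^{Jp}\ge2n$, and put $\lambda:=2^{-J(1-\eta)}$. Under both kernels, state $J$ stays in place with probability $1-\lambda$. Its drift is $-\lambda(2^J-1)\le-2^{J\eta}/2$.

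Under $P'$ only, states in $C$ move to $J$ with probability $2^{-Jp}\le1/(2n)$. The integral in (A3) is at most 1 on $C$ and is zero elsewhere. We have $\phi(J)=0$ and $\phi'(J)\ge2^{-Jp}/(2\lambda)$. By (17),

$$
\|\psi-\psi'\|\ge2^{J(w-p)}/2\ge c\,n^{-(1-w/p)}.
$$

*Slow exits.* For $\theta\in(0,1/4]$, define

$$
e_0:=\frac12,\qquad e_j:=\frac{2^j-1-\theta2^{j\eta}}{2^{j+1}-1}\quad(j\ge1),\qquad\pi_j:=\prod_{i<j}e_i .
$$

For $j\ge1$ we have $1\ge2e_j\ge1-2^{-j}-\theta2^{-j(1-\eta)}\ge1/4$. Therefore

$$
\pi_J\le2^{-J},\qquad
\pi_J\ge\begin{cases}c\,2^{-J}&\text{if }\eta<1,\\ c\,(1-\theta)^J2^{-J}&\text{if }\eta=1.\end{cases} \tag{18}
$$

The *ladder* with height $J$ and exit rate $\lambda$ moves from $C$ to $1$ with probability $e_0$, moves from $j$ to $j+1$ with probability $e_j$ for $1\le j<J$, and stays at $J$ with probability $1-\lambda$. The drift at $1\le j<J$ is exactly $-\theta2^{j\eta}$, and $V$ at most doubles at each step. If $\lambda\ge2^{-J(1-\eta)}/4$, then (A1)–(A3) hold with $K=\max\{8,1/\theta\}$.

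Counting visits between returns to $0$ gives

$$
\phi(J)=\frac{\pi_J/\lambda}{\sum_{j<J}\pi_j+\pi_J/\lambda},\qquad\text{where}\quad1\le\sum_{j<J}\pi_j\le2,\quad\pi_J/\lambda\le4. \tag{19}
$$

Now let $\eta<1$ and $\theta=1/4$, and let $J\ge1$ be minimal with $2^{J(1-\eta)}\ge n$. Compare the ladders with exit rates $\lambda:=2^{-J(1-\eta)}/4$ and $2\lambda$. Their transition laws are within distance $\lambda\le1/(4n)$. By (17)–(19),

$$
\|\psi-\psi'\|\ge c\,2^{aJ}\pi_J/\lambda\ge c\,2^{-J\delta}\ge c\,n^{-\delta/(1-\eta)}.
$$

Choosing the pair that corresponds to the smallest term of $\rho$ proves the theorem. $\square$

### 6.3 Proof of theorem 4.3

The lower bound $cn^{-1/2}$ holds for all algorithms, so we may assume that $\rho_0=\delta$. Let $J$ be minimal with $2^J\ge4n$. Let $P'$ be the ladder with height $J$ and exit rate $2^{-J(1-\eta)}$. Obtain $P$ by redirecting the move from $J-1$ to $J$ so that it goes to $0$. Call this the *special move*.

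Then $\phi(J)=0$, and (17)–(19) give

$$
\|\psi-\psi'\|\ge c\,2^{Jw}\pi_J\ge c\,n^{-\rho'},
$$

where $\theta$ is chosen sufficiently small if $\eta=1$. The two runs can be coupled to agree until the special move is drawn. It remains to show that this happens with probability at most $1/2$.

*Non-branching algorithms.* Attach to each call made in $C$ an independent sequence of ladder draws, to be used if the algorithm continues that path. Each sequence climbs $J$ times in a row with probability $\pi_J$. At most $n$ sequences are used, so the special move has probability at most $n\pi_J\le1/4$.

*Algorithms that are not given $V$.* We hide the lower rungs of the ladder among the negative integers, where $q$ is constant. Fix a pool of $M^2+(J-1)M$ negative integers. Assign levels $\ell(x)$ to them uniformly at random, subject to $M^2$ of them having level 0 and $M$ having each level $1,\dots,J-1$. All other nonpositive states have level 0. Put $V(x):=2^{\ell(x)}$ for $x\le0$ and $V(x):=2^x$ for $x>0$.

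From a nonpositive state, draw the next level according to the ladder. Level $J$ is the state $J$. Any lower level is realized as a uniformly chosen pool state of that level. State $J$ exits at the same rate as before, to a uniform pool state of level 0. Other positive states move to such a state immediately.

This defines kernels $P'_\ell$ and $P_\ell$, the latter with the special move redirected to level 0. Both are ergodic and satisfy (A1)–(A3) with the same constants as before, taking $\nu$ uniform on the pool states of level 0. The stationary probabilities of $J$ are unchanged.

Run the algorithm under $P_\ell$ with $\ell$ random. Call a state *seen* once it has appeared as a call or a response. Given the history and the levels of the seen states, the remaining levels are uniformly arranged over the unseen pool states. This is because the likelihood of the history depends on $\ell$ only through the levels already seen. For fixed $n$ and $J$, there are two consequences:

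- A call at an unseen pool state finds level 0 with probability $1-O(1/M)$.
- A pool response is unseen with probability $1-O(1/M)$. If so, it is uniform over the unseen pool states, whatever its level.

Up to an error $O(1/M)$ in total variation, we may therefore assume that calls at unseen pool states always find level 0, and that pool responses are always uniform over unseen pool states.

In this idealized run, the calls and responses are independent of the uniform random numbers that decide the ladder moves at nonpositive states. Condition on the calls and responses. A state of level $j\ge1$ must have been returned by a unique earlier call, made at level $j-1$. A given call can thus draw the special move only if it and its $J-1$ predecessors move upward from levels $0,\dots,J-1$. This has probability at most $\pi_J$.

Averaged over $\ell$, the special move therefore has probability at most $n\pi_J+O(1/M)$. For large $M$ this is at most $1/2$, so the same bound holds for some fixed $\ell$. The two-point argument applied to $P_\ell$ and $P'_\ell$ completes the proof. $\square$

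### 6.4 Proof of corollary 5.1

We use two known facts about (3). First, $\phi(x,\infty)\sim c_0x^{-\kappa}$ for some $c_0>0$ (Goldie, 1991, theorem 4.1). Second, with $X^*_n:=\max_{t<n}X_t$, there is a $c_1>0$ such that

$$
\mathbf P\{X_n^*\le zn^{1/\kappa}\}\to\exp(-c_1z^{-\kappa})\qquad(z>0)
$$

(de Haan et al., 1989, theorem 2.1). The starting point is immaterial, since paths driven by the same shocks approach each other almost surely. We work with Lebesgue densities and the norm (4).

*Part 1.* The contribution to $\psi(y)$ from $2^jy^2\le x<2^{j+1}y^2$ is at most

$$
c\,|y|^{-1-2\kappa}\,2^{-j(\kappa+1/2)}\exp(-2^{-j-2}),
$$

which is summable over $j\in\mathbb Z$. For large $|y|$, the range $j=0$ contributes at least $c|y|^{-1-2\kappa}$. Hence $\psi(y)$ is of exact order $|y|^{-1-2\kappa}$ at infinity. As $\psi$ is bounded, part 1 follows.

*Part 2.* Given $X_0=x$, we have $V(X_1)/V(x)=(A_0+\alpha_0/x)^\gamma$. The second moment of this ratio is bounded in $x$, and its mean tends to $\mathbf EA_0^\gamma<1$ as $x\to\infty$. This gives (A3) with $p=2$, and the drift inequality with $\eta=1$ for large $v$.

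Write $C=[\underline x,\bar x]$. On the interval $(\alpha_0+\beta\bar x,\bar x]\subset C$, the transition density is bounded below uniformly over $x\in C$. So (A1) holds with $m=1$. Condition (A2) holds with $a=1$, and theorem 4.1 applies with $\rho=1/2$.

*Part 3.* Restrict the integral (4) to $\{y^2>X_n^*\}$. Using $\psi_n\ge q(\cdot\,|\,X_n^*)/n$ and the tail bound from part 1, we obtain positive constants $c_2,c_3$ with

$$
\|\psi_n-\psi\|\ge c_2(X_n^*)^\gamma/n-c_3(X_n^*)^{\gamma-\kappa}.
$$

Choose $z$ with $c_2z^\gamma-c_3z^{\gamma-\kappa}\ge1$. On the event $\{X_n^*>zn^{1/\kappa}\}$, the right-hand side is at least $n^{\gamma/\kappa-1}$. The probability of this event has a positive limit. $\square$
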